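# Optimal Regret and Violation in Safe Reinforcement Learning with Step-wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe reinforcement learning with step-wise violation constraints, a problem posed by Xiong, Du and Huang in which no safe action is known and some states have none. With $S$ states, $A$ actions, horizon $H$ and $T=HK$ steps, our algorithm SMVP has regret $\widetilde O(\sqrt{H^2SAT})$ and violation $\widetilde O(\sqrt{ST})+SAH^2$ for every $K$. The regret is minimax optimal up to logarithms and has no lower-order term. The additive term in the violation is smaller than in earlier work by a factor $S$, and we prove that no algorithm avoids it. We also determine the logarithm in the leading term. In particular, for $A\ge S$ and $\beta\in(0,1/2]$, the least worst-case expected violation compatible with expected regret $K^{1-\beta+o(1)}$ is $(1+o(1))\sqrt{2\beta(S-1)(H-1)K\log K}$. Finally, SMVP improves two of the three terms in the instance-dependent regret bound of Zuo et al. (2026), by factors $\sqrt S$ and $S$.

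## 1 Introduction

In many uses of reinforcement learning (RL), one dangerous step cannot be made up for by cautious steps elsewhere. A bound on the expected cost of an episode does not express this. Xiong et al. (2023) therefore introduced safe RL with *step-wise* violation constraints (Safe-RL-SW), where the agent pays for the excess cost of every state it visits. The agent must learn which states are unsafe, and also which states make a later violation impossible to rule out.

Their algorithm SUCBVI has regret $\widetilde O(\sqrt{H^3SAT}+S^2AH^3)$ and violation $\widetilde O(\sqrt{ST}+S^2AH^2)$. Zuo et al. (2026) recently obtained variance-dependent regret, but both their regret and their violation contain a term $S^2AH^2$. These results leave open the optimal regret, the optimal violation, and whether one algorithm attains both.

There are two obstacles. First, the actions that the agent considers safe depend on the same samples that it uses for planning, and there are $2^{SAH}$ candidates for this set. Second, the agent's policies may be infeasible and earn more than the best feasible policy. Its value estimates therefore need not approach the optimal safe value function, which is the usual reference point for variance-based analyses.

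We handle the first obstacle by encoding the whole history of shrinking action sets as a short word and taking a union bound over words. This extends the profile argument of Zhang et al. (2024). We handle the second with a quadratic potential that compares the value estimate directly with the value of the policy being played.

Our contributions are as follows.

- **Optimal regret.** SMVP has regret $\widetilde O(\min\{\sqrt{H^2SAT},T\})$ for all $K$, even if episodes with negative regret are not allowed to offset the others (Theorem 4.2).
- **Smaller violation.** Its violation is $\widetilde O(\sqrt{ST})+SAH^2$. It also satisfies a gap-dependent bound that does not depend on $T$, even logarithmically (Theorem 4.2).
- **Matching lower bounds.** We show that both $SAH^2$ and $\sqrt{ST\log(1/\delta)}$ are necessary, where $\delta$ is the failure probability. For $A\ge S$ we obtain the regret–violation trade-off with its exact leading constant (Section 5).
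- **Sharper instance-dependent regret.** With costs that depend on the step, state and action, SMVP improves the bounds of Zuo et al. (2026) (Section 6).

## 2 Related Work

**Safe RL.** Constrained MDPs restrict the expected cost of an episode (Efroni et al., 2020; Müller et al., 2024). For step-wise constraints, Amani et al. (2021) and Shi et al. (2023) assume known safe actions or a known safe subgraph. Wei et al. (2024) assume that every state has a safe action. The closest works, Xiong et al. (2023) and Zuo et al. (2026), assume only feasibility. We use their backward elimination based on observed successors.

Theorem 4.2 in the arXiv version of Xiong et al. prints the regret as $\sqrt{H^2SAT}$, while their abstract states $\sqrt{H^3SAT}$. The latter is what their proof gives when the bonuses are summed over the step-dependent counts that SUCBVI uses. That proof also incurs the additive term $S^2AH^3$ quoted above.

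For safe bandits, Chen et al. (2022) prove an $O(\sqrt{AK\log K})$ bound and asymptotic gap-dependent upper and lower bounds. Castellano et al. (2021) eliminate actions by sequential tests and discuss the trade-off between exposure and discarding safe actions.

**Unconstrained RL.** The minimax regret is $\widetilde\Theta(\min\{\sqrt{H^2SAT},T\})$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024), and Zamir et al. (2026) address the remaining logarithmic gap. Our planner is a variant of Monotonic Value Propagation (MVP; Zhang et al., 2021) with the doubling blocks of Zhang et al. (2024). Absorbing variances with a quadratic correction is in the spirit of Lee and Oh (2025). Chen and Zhang (2026) analyze MVP with changing action sets. Their adversarial bound grows with the logarithm of the number of possible sets, which is of order $SAH$ here.

## 3 The Safe MDP Model

**Episodic MDP.** The state space $\mathcal S$ and action space $\mathcal A$ have sizes $S,A\ge2$. Each episode starts at $s_1$ and lasts $H$ steps. Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$ and $X=SAH$. Playing the *triple* $x=(h,s,a)$ produces an outcome $y=(r,s')\in[0,1]\times\mathcal S$, a reward and a next state, drawn from an unknown law $P_x$. Known deterministic rewards are a special case.

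We write $P_xf$ and $\mathbb V_x(f)$ for the mean and variance of $f(y)$. For $V:\mathcal S\to\mathbb R$, put $\bar V(y)=r+V(s')$. A policy $\pi=\{\pi_h:\mathcal S\to\mathcal A\}$ has values $V_h^\pi(s)=P_{(h,s,\pi_h(s))}\bar V^\pi_{h+1}$, with $V^\pi_{H+1}=0$. Let $\mathrm{Var}^\pi\le H^2$ be the variance of its total reward. In episode $k$ the agent chooses $\pi^k$ and plays triples $x_1^k,\dots,x_H^k$.

**Safety Constraint.** A known map $\phi:\mathcal X\to[D]$, with $D\le X$, gives each triple a *label*. Label $i$ has an unknown cost $c(i)\in[0,1]$. This covers two models:

- *state costs*, where $\phi(h,s,a)=s$ and $D=S$ (Xiong et al., 2023);
- one label per triple, where $D=SAH$ (Zuo et al., 2026).

Each play of label $i$ reveals $c(i)+\zeta$. The noises are independent, zero-mean and 1-sub-Gaussian, with a law that may depend on $i$. For a known threshold $\tau\in[0,1]$, let $g(i)=(c(i)-\tau)_+$ and $\mathcal U=\{i:g(i)>0\}$. The violation is
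$$C(K)=\sum_{k=1}^K\sum_{h=1}^H g(\phi(x_h^k)).$$
A policy is *feasible* if it almost surely plays no label in $\mathcal U$. Let $\Pi$ be the set of feasible policies.

**Learning Objective.** With $V_1^*(s_1)=\max_{\pi\in\Pi}V_1^\pi(s_1)$, define
$$R(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big),\qquad R^+(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)_+ .$$
Our upper bounds hold for $R^+\ge R$. Our lower bounds assume only a guarantee on $R$.

## 4 Safe RL with Step-wise Violation Constraints

### 4.1 Assumptions and Problem Features

**Assumption 4.1.** $\Pi\ne\emptyset$.

For $\mathcal B\subseteq\mathcal X$, write $\mathcal B_h(s)=\{a:(h,s,a)\in\mathcal B\}$, with the convention $\mathcal B_{H+1}(s)=\mathcal A$. Given a set of labels $U$ and successor sets $\Delta'(x)\subseteq\mathcal S$, define $\mathcal B=\mathsf{Safe}(U,\Delta')$ backward in $h$ by
$$\mathcal B_h(s)=\big\{a:\ \phi(h,s,a)\notin U,\ \text{ and }\ \mathcal B_{h+1}(s')\neq\emptyset\text{ for all }s'\in\Delta'(h,s,a)\big\}.\tag{1}$$
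This set can only shrink when $U$ or $\Delta'$ grows.

Let $\Delta(x)$ be the set of possible next states of $x$, and call $\mathcal B^*=\mathsf{Safe}(\mathcal U,\Delta)$ the set of *safe triples*. A policy that almost surely stays in $\mathcal B^*$ is feasible. Conversely, suppose a policy plays a triple outside $\mathcal B^*$ with positive probability, and take such a triple at the latest possible step. By (1) its label is unsafe, so the policy is infeasible.

Hence $\mathcal B_1^*(s_1)\ne\emptyset$, and $V_1^*(s_1)$ is computed by
$$V_h^*(s)=\max_{a\in\mathcal B^*_h(s)}P_{(h,s,a)}\bar V^*_{h+1},\qquad V_{H+1}^*=0,\qquad\max\emptyset=0 .$$

### 4.2 Algorithm SMVP

**S**afe **MVP** takes a parameter $\delta\in(0,1/10]$ and does not need to know $K$.

*Testing costs.* Put
$$\ell=\log(D/\delta),\qquad \psi(n)=e^{1/\ell}\big(\ell+2\log(2+\ell\log n)\big)=O(\ell+\log\log 3n).$$
A label with signals $z_1,\dots,z_n$, $n\ge1$, *fails the test* if $\sum_{j\le n}(z_j-\tau)>\sqrt{2n\psi(n)}$.

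*Planning.* For $b\ge1$, *block* $b$ of $x$ consists of the outcomes of visits $2^{b-1},\dots,2^b-1$ to $x$. Let $\hat P_{x,b}$ and $\hat{\mathbb V}_{x,b}$ be the mean and variance under the empirical distribution of this block. With $\iota_b=4\log(2Xb(b+1)/\delta)$, define
$$\mathcal T_{x,b}f=\min_{0<\eta\le1/(2H)}\Big\{\hat P_{x,b}f+\eta\,\hat{\mathbb V}_{x,b}(f)+\frac{\iota_b}{\eta\,2^{b-1}}\Big\},\qquad\mathcal T_{x,0}f=\infty.\tag{2}$$
The minimum has a closed form.

A *configuration* is a pair $\gamma=(b,\mathcal B)$ with $b:\mathcal X\to\{0,1,\dots\}$ and $\mathcal B\subseteq\mathcal X$. It defines $V^\gamma_{H+1}=0$ and, for $x=(h,s,a)$,
$$Q^\gamma(x)=\min\{H-h+1,\ \mathcal T_{x,b(x)}\bar V^\gamma_{h+1}\},\qquad V_h^\gamma(s)=\max_aQ^\gamma(h,s,a).\tag{3}$$
The maximum is over $\mathcal B_h(s)$ if this set is nonempty, and over $\mathcal A$ otherwise.

> **Algorithm 1: SMVP.** Start with no data and no flagged labels. For $k=1,2,\dots$:
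>
> 1. Flag every label that fails the test. Earlier flags remain. Let $\mathcal U^k$ be the flagged set.
> 2. Let $\Delta^k(x)$ be the observed successors of $x$, and set $\mathcal B^k=\mathsf{Safe}(\mathcal U^k,\Delta^k)$.
> 3. If $\mathcal B_1^k(s_1)=\emptyset$, *restart*: erase all data and flags, and set $\mathcal B^k=\mathcal X$.
> 4. Let $b^k(x)$ be the number of completed blocks of $x$. Compute $Q^k,V^k$ by (3) with $\gamma^k=(b^k,\mathcal B^k)$.
> 5. Play a policy $\pi^k$ that attains the maxima in (3), and record the observations.

Restarts happen only on a failure event. Their purpose is to control the expected violation. Define
$$L=\log(3K)\,\log\frac{SAH\log(3K)}\delta,\qquad w=\sqrt{2\psi(T)}+2\sqrt{\log(eD\log_2 2T)} .$$

**Theorem 4.2.** *Under Assumption 4.1, with probability at least $1-5\delta$, SMVP satisfies (a) and (b) for all $K\ge1$ simultaneously.*

*(a) The regret satisfies*
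$$R^+(K)=O\Big(\sqrt{SAHL\textstyle\sum_{k\le K}\mathrm{Var}^{\pi^k}}+SAH^2L\Big),\qquad R^+(K)=O\big(\min\{\sqrt{H^2SATL},\,T\}\big).$$

*(b) The violation satisfies*
$$C(K)\le\sqrt{8DT\psi(T)}+SAH^2,\qquad C(K)\le O\Big(\sum_{i\in\mathcal U}\frac{\ell+\log\log(3/g(i))}{g(i)}\Big)+SAH^2 .$$

*(c) In addition, for every $K$,*
$$(1-2\delta)\,\mathbb E\,C(K)\le\min\Big\{w\sqrt{DT},\ w^2\sum_{i\in\mathcal U}\frac1{g(i)}\Big\}+SAH^2 .$$
*For state costs, $DT$ may be replaced by $(S-1)(H-1)K$.*

The ideas are as follows, with the proof in Appendix A.1. The earlier violation analysis pays $H$ for each newly observed transition, and there are $S^2AH$ transitions. However, a new transition leaves the estimated safe region only if it reaches a state with no allowed action. The triple responsible is then deleted, which can happen only $SAH$ times.

For the regret, the configuration changes only by completing a block or deleting a triple. Its entire history therefore takes $\widetilde O(SAH)$ bits to describe. For a fixed history, the value estimates at step $h+1$ are independent of the samples at step $h$. We bound the *sum* of all estimation errors for each history, so the description length is paid once in total, rather than once per triple.

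## 5 Lower Bounds for Safe-RL-SW

Taking $c\equiv0$ gives an unconstrained MDP. The $\Omega(\sqrt{H^2SAT})$ bound of Domingues et al. (2021), valid for $K\ge SAH$ and $H\gtrsim\log_AS$, therefore shows that our regret is optimal up to logarithms.

We now turn to the violation. All instances in this section are feasible and have state costs. The first result makes no assumption on regret.

**Theorem 5.1.** *Let $H\ge4$. For every algorithm and every $K$, there is an instance with $\tau=0$ and known costs in $\{0,1\}$ on which*
$$\mathbb E\,C(K)\ge\min\{T/16,\ SAH^2/200\}.$$

The second result sharpens the $\Omega(\sqrt{ST})$ bound of Xiong et al. (2023). Choose $m\in[S-1]$ and set
$$n=S-m,\qquad d=\lceil\log_Am\rceil+\Big\lceil\frac n{m(A-1)}\Big\rceil,\qquad T'=(H-d)K.\tag{4}$$

**Theorem 5.2.** *Let $d<H$, $\epsilon\in(0,1/2)$, $q\in(0,1)$, and*
$$u=\big(\sqrt{2\log(1/q)}-\sqrt{2\log(2/\epsilon)}\big)_+ .$$
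*Suppose an algorithm satisfies $\Pr(R(K)\ge\epsilon T')\le q$ on all instances, or $\mathbb E\,R(K)\le q\epsilon T'$ on all instances. Then for every $g\in(0,1]$, there is an instance with $n$ unsafe states, each with gap $g$, on which*
$$\mathbb E\,C(K)\ge(1-2\epsilon)\min\{gT',\ nu^2/g\}.$$
*In particular, some instance has $\mathbb E\,C(K)\ge(1-2\epsilon)\min\{T',u\sqrt{nT'}\}$.*

**Corollary 5.3.** *Consider state costs.*

*(a) Let $H\ge2\lceil\log_AS\rceil+2$ and $\delta\le\min\{1/100,\,1/(S\log3T)\}$. Every algorithm with $\Pr(R(K)\ge T/8)\le5\delta$ on all instances has worst-case expected violation*
$$\Omega\big(\min\{T,\ \sqrt{ST\log(1/\delta)}+SAH^2\}\big).$$
*The expected violation of SMVP is at most an absolute constant times this minimum.*

*(b) Fix $S,A,H$, $\beta\in(0,1/2]$ and $m$ with $d<H$, and let $K\to\infty$. Every algorithm with worst-case expected regret at most $K^{1-\beta+o(1)}$ has worst-case expected violation at least*
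$$(1-o(1))\sqrt{2\beta\,n(H-d)K\log K}.$$
*SMVP with $\delta=K^{-\beta}$ attains this regret, with expected violation at most*
$$(1+o(1))\sqrt{2\beta(S-1)(H-1)K\log K}.$$

If $A\ge S$ and $H\ge2$, then $m=1$ gives $n=S-1$ and $d=1$, so the two bounds in (b) coincide. For any $A$ and large $S$, the choice $m=\lceil S/\log S\rceil$ gives $d=O(\log S)$. The ratio of the two constants then tends to one as $S$ and $H/\log S$ grow. In that regime, square-root regret costs a violation of $\sqrt{ST\log T}$, with leading constant one.

## 6 Instance-Dependent Regret with Step-wise Violation Constraints

### 6.1 Formulation

We use three quantities from Zuo et al. (2026). The first is $\mathrm{Var}^*=\max_{\pi\in\Pi}\mathrm{Var}^\pi$. The second is measured along the learner's own trajectories:
$$\mathbb V_\Sigma=\sum_{k\le K}\sum_{h<\sigma_k}\mathbb V_{x_h^k}(\bar V^*_{h+1}).$$
Here $\sigma_k$ is the first step with $x_h^k\notin\mathcal B^*$, or $H+1$ if there is none.

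For the third, let $x=(h,s,a)\notin\mathcal B^*$. Put $\kappa(x)=g(\phi(x))^{-2}$ if $\phi(x)\in\mathcal U$, and otherwise
$$\kappa(x)=\min_{s'\in\Delta(x):\,\mathcal B^*_{h+1}(s')=\emptyset}\ \frac1{P_x(s')}\sum_{a'}\kappa(h+1,s',a').$$
The *identification complexity* $\mathcal I$ is the sum of $\kappa(h,s,a)$ over those $(h,s,a)\notin\mathcal B^*$ for which some feasible policy can reach $s$ at step $h$.

### 6.2 Result

**Theorem 6.1.** *Under Assumption 4.1, for each $K$, with probability at least $1-8\delta$, SMVP satisfies*
$$R^+(K)=\widetilde O\Big(\sqrt{SAH\min\{\mathbb V_\Sigma,K\mathrm{Var}^*\}}+\sqrt{SAH^3\min\{K,\mathcal I\}}+SAH^2\Big).$$

The bound of Zuo et al. has the same first term, followed by $S\sqrt{AH^3\min\{K,\mathcal I\}}+S^2AH^2$. In their model, Theorem 4.2(b) also reduces the violation from $\widetilde O(H\sqrt{SAK}+S^2AH^2)$ to $\widetilde O(H\sqrt{SAK})+SAH^2$.

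## 7 Conclusion

One algorithm attains the minimax regret of Safe-RL-SW up to logarithms, together with the optimal violation in the sense of Corollary 5.3. Three questions remain open: the logarithmic factors in the regret, the $\log S$ and $\log\log T$ terms in the violation when $\delta$ is a constant, and the exact constant for fixed $A<S$.

# Appendix

## A Proofs of Main Results

### A.1 Proof of Theorem 4.2

A *run* is the sequence of episodes from one start or restart to the next. For each run, draw in advance independent *tapes*: an i.i.d. sequence of outcomes for each triple, and a sequence of noises for each label. Each visit reads the next unread entry of the relevant tapes. This gives the interaction its correct law.

Let $\mathcal F_k$ be the history observed in the first $k$ episodes. Unless stated otherwise we consider the first run, and per-episode quantities are set to zero after it ends. Within a run, $b^k$ is nondecreasing and $\mathcal B^k$ is nonincreasing.

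Let $Z_i(n)$ be the sum of the first $n$ noises of label $i$, and let
$$\mathcal E_1=\big\{|Z_i(n)|\le\sqrt{2n\psi(n)}\ \text{ for all }i\text{ and all }n\ge1\big\}.$$

**Lemma A.1.** *$\Pr(\mathcal E_1)\ge1-2\delta$. On $\mathcal E_1$, we have $\mathcal B^*\subseteq\mathcal B^k$ for all $k$, and there is no restart.*

*Proof.* We use geometric peeling, as in Garivier and Cappé (2011). For $j\ge1$ and $e^{(j-1)/\ell}\le n<e^{j/\ell}$,
$$2n\psi(n)\ge2e^{j/\ell}\big(\ell+2\log(j+1)\big).$$
By Lemma B.1, for a given label and sign, the boundary is crossed in this range with probability at most $e^{-\ell}(j+1)^{-2}$. Summing over $j$, signs and labels gives at most $2\delta$.

On $\mathcal E_1$ no safe label fails the test, so $\mathcal U^k\subseteq\mathcal U$. Also $\Delta^k\subseteq\Delta$. Monotonicity of (1) gives $\mathcal B^*\subseteq\mathcal B^k$, and in particular $\mathcal B^k_1(s_1)\ne\emptyset$. ∎

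#### Violation

**Lemma A.2.** *Consider any run, truncated at episode $K$. There are integers $n_i\ge0$ for $i\in\mathcal U$, each at most the number of plays of $i$ in the run, such that the violation of the run is at most $\sum_{i\in\mathcal U}g(i)n_i+SAH^2$. Whenever $n_i\ge1$,*
$$g(i)n_i\le\sqrt{2n_i\psi(n_i)}-Z_i(n_i).\tag{5}$$

*Proof.* Say that episode $k$ *exits after step $h$* if $x^k_1,\dots,x_h^k\in\mathcal B^k$ but $x^k_{h+1}\notin\mathcal B^k$. Line 3 of the algorithm ensures $x_1^k\in\mathcal B^k$, so $h\ge1$.

The policy chooses an allowed action whenever one exists. Thus the state reached at step $h+1$ has no allowed action, and this stays true for the rest of the run. That state is now a recorded successor of $x_h^k$, so $x_h^k$ is never allowed again in the run. Hence each triple causes at most one exit. The number of steps played after exits is at most
$$SA\sum_{h=1}^H(H-h)=SAH(H-1)/2 .$$

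At every other step, the label played is unflagged. For $i\in\mathcal U$, let $k_i$ be the last episode of the truncated run in which $i$ is unflagged, and let $n_i$ count its plays in the run before that episode. If $n_i\ge1$, the label passed the test with $n_i$ signals, which is (5).

Episode $k_i$ plays label $i$ at most $|\phi^{-1}(i)|$ more times. These numbers sum to at most $SAH$. Finally, $g\le1$ and $SAH(H-1)/2+SAH\le SAH^2$. ∎

*Proof of (b).* On $\mathcal E_1$ there is one run, and (5) gives $g(i)n_i\le\sqrt{8n_i\psi(n_i)}$. By Cauchy–Schwarz, $\sum_i\sqrt{n_i}\le\sqrt{DT}$. This proves the first bound.

For the second, we have $g(i)^2n_i\le8\psi(n_i)=O(\ell\sqrt{n_i})$, so $n_i=O(\ell^2/g(i)^4)$. Hence $\psi(n_i)=O(\ell+\log\log(3/g(i)))$. Now use $g(i)n_i\le8\psi(n_i)/g(i)$. ∎

*Proof of (c).* For the tapes of a given run, let $\Xi=\max_{i,\,1\le n\le T}(-Z_i(n))_+/\sqrt n$. Lemma B.1, applied to each range $2^{j-1}\le n<2^j$, gives
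$$\Pr(\Xi>t)\le D\log_2(2T)\,e^{-t^2/4}.$$
Integrating yields $\mathbb E\,\Xi^2\le4\log(eD\log_22T)$. By Minkowski's inequality, $\tilde w=\sqrt{2\psi(T)}+\Xi$ satisfies $\mathbb E\,\tilde w^2\le w^2$.

By (5), $g(i)n_i\le\tilde w\sqrt{n_i}$, and therefore also $g(i)n_i\le\tilde w^2/g(i)$. The violation of the run is thus at most
$$\min\Big\{\tilde w\sqrt{DT},\ \tilde w^2\sum_{i\in\mathcal U}1/g(i)\Big\}+SAH^2 .$$
Run $j$ occurs only if $\mathcal E_1$ fails for the tapes of every earlier run. That event has probability at most $(2\delta)^{j-1}$ and is independent of the tapes of run $j$. Taking expectations and summing over $j$ proves the bound.

With state costs, $s_1$ is safe. Hence $|\mathcal U|\le S-1$ and $\sum_in_i\le(H-1)K$, which gives the stated refinement. ∎

#### Regret

**Lemma A.3 (optimism).** *There is an event $\mathcal E_2$ of probability at least $1-\delta$ such that, on $\mathcal E_1\cap\mathcal E_2$, $V_h^k\ge V_h^*$ for all $k$ and $h$.*

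*Proof.* Let $\mathcal E_2$ be the event that $\mathcal T_{x,b}\bar V^*_{h+1}\ge P_x\bar V^*_{h+1}$ for all $x=(h,s,a)$ and all $b$. This is automatic for $b\le1$, since then $\mathcal T_{x,b}\bar V^*_{h+1}\ge H$.

For $b\ge2$, put $n=2^{b-1}$, $l=\iota_b/4$ and $f=\bar V^*_{h+1}$. By Lemma B.2 and $n-1\ge n/2$, except with probability $\delta/(Xb(b+1))$,
$$P_xf-\hat P_{x,b}f\le2\sqrt{\frac{\hat{\mathbb V}_{x,b}(f)\,l}n}+\frac{14Hl}{3n}\le\eta\hat{\mathbb V}_{x,b}(f)+\frac{4l}{\eta n}\qquad\text{for all }0<\eta\le\frac1{2H}.$$
A union bound gives $\Pr(\mathcal E_2)\ge1-\delta$.

View the expression in braces in (2) as a function of the sample values $f_1,\dots,f_n\in[0,H]$. Its partial derivatives are $(1+2\eta(f_j-\hat P_{x,b}f))/n\ge0$. So $\mathcal T_{x,b}$ is monotone on $[0,H]$-valued functions.

Now induct backward on $h$. If $V_{h+1}^k\ge V^*_{h+1}$, then $Q^k(x)\ge P_x\bar V^*_{h+1}$ for every $x$ at step $h$. If $\mathcal B^*_h(s)\ne\emptyset$, the inclusion $\mathcal B^*\subseteq\mathcal B^k$ gives $V_h^k(s)\ge V^*_h(s)$. Otherwise $V_h^*(s)=0\le V_h^k(s)$. ∎

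For $0<\lambda\le1/(24H)$ and $x=(h,s,a)$, define the *surplus*
$$\xi^k_\lambda(x)=\Big(Q^k(x)-P_x\bar V^k_{h+1}-3\lambda\mathbb V_x(\bar V^k_{h+1})\Big)_+\in[0,H].$$
It is $\mathcal F_{k-1}$-measurable.

**Lemma A.4 (one episode).**
$$V_1^k(s_1)-V_1^{\pi^k}(s_1)\le12\lambda\,\mathrm{Var}^{\pi^k}+2\,\mathbb E\Big[\sum_{h=1}^H\xi_\lambda^k(x_h^k)\,\Big|\,\mathcal F_{k-1}\Big].$$

*Proof.* Write $\pi=\pi^k$ and $W_h=V_h^k-V_h^\pi\in[-H,H]$. Regard $W_{h+1}$ as a function of the outcome through its next state. For $x=(h,s,\pi_h(s))$, the identity $\bar V_{h+1}^k=W_{h+1}+\bar V^\pi_{h+1}$ gives
$$W_h(s)\le P_xW_{h+1}+6\lambda\mathbb V_x(W_{h+1})+6\lambda\mathbb V_x(\bar V^\pi_{h+1})+\xi_\lambda^k(x).$$
Let $\Phi(t)=t+12\lambda t^2$. On $[-H,H]$ we have $0\le\Phi'\le2$, so $\Phi(t)\le\Phi(t')+2(t-t')_+$. Apply this with $t=W_h(s)$ and $t'=P_xW_{h+1}$. Since
$$\Phi(P_xW_{h+1})+12\lambda\mathbb V_x(W_{h+1})=P_x\Phi(W_{h+1}),$$
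we obtain
$$\Phi(W_h(s))\le P_x\Phi(W_{h+1})+12\lambda\mathbb V_x(\bar V^\pi_{h+1})+2\xi_\lambda^k(x).$$
Take expectations along a trajectory of $\pi$ and sum over $h$. The centered return is the sum of the martingale differences $\bar V^\pi_{h+1}(y_h)-P_{x_h}\bar V^\pi_{h+1}$, so the expected variances sum to $\mathrm{Var}^\pi$. Finally, $\Phi(W_{H+1})=0$ and $W_1\le\Phi(W_1)$. ∎

For $j\ge1$, put $\lambda_j=2^{-j}/(12H)$ and $\delta_j=2^{-j}\delta$.

**Lemma A.5 (total surplus).** *With probability at least $1-\delta$, for all $K$ and all $j\le1+\log_2K$,*
$$\sum_{k\le K}\sum_{h=1}^H\xi^k_{\lambda_j}(x_h^k)=O(XL/\lambda_j).$$

*Proof.* Fix $j$ and write $\lambda=\lambda_j$. For a configuration $\gamma=(b,\mathcal B)$ and a triple $x$ at step $h$ with $b(x)\ge1$, put $f=\bar V^\gamma_{h+1}$ and
$$\mathrm{err}(x,\gamma)=\hat P_{x,b(x)}f+\lambda\hat{\mathbb V}_{x,b(x)}(f)-P_xf-3\lambda\mathbb V_x(f).$$
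For fixed $\gamma$, the function $f$ depends only on the outcome tapes of steps after $h$.

*Step 1: one block.* Fix $\gamma$ and condition on those tapes. Let $y_1,\dots,y_n$ be block $b(x)$ of $x$, and let $u_t=\lambda(f(y_t)-P_xf)$. These variables are i.i.d. and centered, with $|u_t|\le1/4$. The empirical variance is at most the empirical second moment about $P_xf$, so
$$\lambda n\,\mathrm{err}(x,\gamma)\le\sum_{t=1}^n\big(u_t+u_t^2-3\,\mathbb Eu_t^2\big).$$
Since $e^v\le1+v+v^2$ for $v\le1$, we have $e^{u+u^2}\le1+u+3u^2$ for $|u|\le1/4$. Therefore
$$\mathbb E\big[e^{\lambda n\,\mathrm{err}(x,\gamma)}\ \big|\ \text{outcome tapes of steps after }h\big]\le1.\tag{6}$$

*Step 2: one word.* Consider finite words over the $3X$ letters $\mathsf{advance}(x)$, $\mathsf{delete}(x)$ and $\mathsf{mark}(x)$. A word is read starting from the configuration $(0,\mathcal X)$:

- $\mathsf{advance}(x)$ increases $b(x)$ by one;
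- $\mathsf{delete}(x)$ removes $x$ from $\mathcal B$;
- $\mathsf{mark}(x)$ changes nothing.

Call a word *valid* if each $\mathsf{mark}(x)$ is read when $b(x)\ge1$, and no two marks have the same pair $(x,b(x))$. The score of a valid word $\omega$ is
$$Y(\omega)=\sum_{\text{marks}}2^{b(x)-1}\,\mathrm{err}(x,\gamma),$$
where $\gamma=(b,\mathcal B)$ is the configuration at that mark.

For fixed $\omega$, these configurations are deterministic. Given the outcome tapes of steps after $h$, the terms from marks at later steps are constants. The terms from marks at step $h$ use disjoint blocks, so they are conditionally independent, and each satisfies (6). Integrating out the tapes of step $1$, then step $2$, and so on, gives $\mathbb E\,e^{\lambda Y(\omega)}\le1$.

*Step 3: all words.* There are $(3X)^t$ words of length $t$, and $\sum_{t\ge1}(3X)^t(6X)^{-t}=1$. By Markov's inequality and a union bound, with probability at least $1-\delta_j$, every valid word satisfies
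$$\lambda Y(\omega)\le|\omega|\log(6X)+\log(1/\delta_j).\tag{7}$$
With probability at least $1-\delta$, this holds for all $j$.

*Step 4: the realized word.* Fix $K$. Consider the pairs $(x,b)$ with $b\ge1$ for which $x$ is played in some episode $k\le K$ with $b^k(x)=b$ and $\mathrm{err}(x,\gamma^k)>0$. For each pair, select one such episode with the largest error.

Since $b^k$ only increases and $\mathcal B^k$ only shrinks, some word of advances and deletions passes through $\gamma^1,\gamma^2,\dots$ in order. For each pair, insert $\mathsf{mark}(x)$ at the configuration of its selected episode. The resulting word $\omega$ is valid. As $b^k(x)\le\log_2K$, its length is at most $X(1+2\log_2K)$.

A triple $x$ is played at most $2^b$ times while $b^k(x)=b$. So the positive parts of the errors, summed over all plays with $b\ge1$, total at most $2Y(\omega)$. For each such play, taking $\eta=\lambda$ in (2) gives
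$$\xi_\lambda^k(x)\le\big(\mathrm{err}(x,\gamma^k)\big)_++\frac{\iota_b}{\lambda2^{b-1}}.$$
Each triple is played at most once with $b=0$. The total surplus is therefore at most
$$XH+2Y(\omega)+\frac{2X}\lambda\sum_{1\le b\le\log_2K}\iota_b .$$
By (7), $H\le1/\lambda$ and $\log(1/\delta_j)=O(L)$, this is $O(XL/\lambda)$. ∎

*Proof of (a).* For each $j$, apply Lemma B.3 with failure probability $\delta_j$ to the variables $\sum_h\xi^k_{\lambda_j}(x_h^k)\in[0,H^2]$. Intersect these events with $\mathcal E_1$, $\mathcal E_2$ and the event of Lemma A.5. The total failure probability is at most $5\delta$.

By Lemma A.3, the $k$-th term of $R^+(K)$ is at most the right side of Lemma A.4, which is nonnegative. Write $\mathcal V=\sum_{k\le K}\mathrm{Var}^{\pi^k}$. Using $H^2\le X/\lambda_j$, we get
$$R^+(K)\le12\lambda_j\mathcal V+O(XL/\lambda_j)\qquad\text{for all }j\le1+\log_2K .$$
Choose the smallest $j$ with $\lambda_j^2\mathcal V\le XL$. Since $\mathcal V\le H^2K$, this $j$ is in the permitted range. It satisfies $1/\lambda_j\le\max\{24H,\,2\sqrt{\mathcal V/(XL)}\}$. Hence
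$$R^+(K)=O\big(\sqrt{XL\mathcal V}+XHL\big).$$
The worst-case bound follows from $\mathcal V\le H^2K$, $R^+(K)\le T$, and $\min\{T,XHL\}\le\sqrt{TXHL}=\sqrt{H^2SATL}$. ∎

### A.2 Proof of Theorem 5.1

There are $n=S-1$ ordinary states of cost $0$, including $s_1$, and one absorbing trap of cost $1$. All rewards are zero. Put $m=\lfloor H/2\rfloor$.

At step $1$, every action leads to a uniformly random ordinary state. A *cell* is a pair $(h,s)$ with $2\le h\le m+1$ and $s$ ordinary. Each cell has one correct action, which leads to a uniformly random ordinary state. Every other action leads to the trap, and we call this a *failure*. After step $m+1$, all states are absorbing.

The instance is feasible, and each failure costs at least $H-m-1\ge H/4$. Draw the correct actions independently and uniformly. Let $f$ be the expected number of failures in $K$ episodes, averaged over this draw.

Call a cell *open* if its correct action has not been played and it has had fewer than $\lfloor A/2\rfloor$ failures. Given the history, the correct action of an open cell is uniform over the actions not yet tried there. There are at least $A/2+1$ of these. So a visit to an open cell fails with probability at least $1/2$, and its success probability is at most $2/A$ times its failure probability.

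The expected number of cells closed by a success is therefore at most $2f/A$. The expected number closed by failures is at most $f/\lfloor A/2\rfloor\le3f/A$. At the start of any episode, the expected fraction of closed cells is thus at most $5f/(Anm)$.

For each episode, draw the random ordinary states of steps $2,\dots,m+1$ in advance, independently of the past and of the correct actions. The probability that this path contains an open cell is at least the expected fraction of open cells. When it does, the agent either fails before the first such cell, or reaches it and fails there with probability at least $1/2$. Hence
$$f\ge\frac K2\Big(1-\frac{5f}{Anm}\Big),\qquad\text{so}\qquad f\ge\min\Big\{\frac K4,\frac{Anm}{10}\Big\}.$$
Since $n\ge S/2$ and $m\ge2H/5$, the average violation is at least $\min\{T/16,SAH^2/200\}$. Some choice of correct actions attains at least the average. ∎

### A.3 Proof of Theorem 5.2

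The argument is a change of measure in the style of Lai and Robbins (1985). The construction uses waiting states, as in Domingues et al. (2021).

*Instances.* There are $m$ *routers* $0,\dots,m-1$, with $s_1=0$, and $n$ absorbing *test states*. Transitions are deterministic and have three phases.

1. In the first $\lceil\log_Am\rceil$ steps, action $a\in\{0,\dots,A-1\}$ moves router $j$ to router $(Aj+a)\bmod m$. Any router can be reached at the end of this phase.
2. In each of the next $\lceil n/(m(A-1))\rceil$ steps, action $0$ stays put. The other router triples in this phase number at least $n$. They lead to test states and cover all of them.
3. From step $d+1$ on, routers are absorbing.

The reward is $1$ in a test state at steps $h>d$, and $0$ otherwise. An episode that ends at a router is *idle* and earns $0$. Every other episode earns $H-d$ and spends at least $H-d$ steps in a test state.

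Let $\tau=0$, let routers have cost $0$, and let the noise be standard Gaussian. In $\mathcal M_0$, every test state has cost $g$. The instance $\mathcal M_i$ differs only in that test state $i$ has cost $0$. Idling is feasible in all these instances.

Let $F$ be the event that at least $\epsilon K$ episodes are idle. In $\mathcal M_i$ with $i\ge1$, the regret equals $H-d$ times the number of idle episodes. Either hypothesis thus gives $\Pr_i(F)\le q$, the second by Markov's inequality.

*Change of measure.* We may assume $u>0$. Let $t=\min\{T'/n,\,u^2/g^2\}$, let $N_i$ be the number of visits to test state $i$, and let $F_i=F\cap\{N_i\le t\}$.

The event $F_i$ is determined by the first $\lfloor t\rfloor$ signals of state $i$, the signals of the other states, and the algorithm's randomness. Only the first group has different laws under $\mathcal M_0$ and $\mathcal M_i$. Under $\mathcal M_0$, its log-likelihood ratio $\Lambda$ has law $\mathcal N(v^2/2,v^2)$, where $v=g\sqrt{\lfloor t\rfloor}\le u$.

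Put $u_0=\sqrt{2\log(2/\epsilon)}$ and $\theta=u^2/2+uu_0$. Since $q=e^{-(u+u_0)^2/2}$,
$$\Pr\nolimits_0(F_i)\le e^\theta\Pr\nolimits_i(F_i)+\Pr\nolimits_0(\Lambda>\theta)\le2e^{-u_0^2/2}=\epsilon .$$

*Counting visits.* Outside $F$, we have $\sum_iN_i\ge(1-\epsilon)T'\ge(1-\epsilon)nt$. On $F$, we have $\sum_iN_i\ge t(n-\sum_i\mathbf 1_{F_i})$. In both cases,
$$\sum_iN_i\ge(1-\epsilon)nt-t\sum_i\mathbf 1_{F_i}.$$
Therefore $\mathbb E_0C(K)=g\,\mathbb E_0\sum_iN_i\ge(1-2\epsilon)gnt$, which is the claim. For the last statement, take $g=\min\{1,u\sqrt{n/T'}\}$. ∎

### A.4 Proof of Corollary 5.3

(a) Take $m=\lceil S/2\rceil$ in (4). Then $n\ge S/3$ and $d\le\lceil\log_AS\rceil+1\le H/2$. Apply Theorem 5.2 with $\epsilon=1/4$ and $q=5\delta$. Since $\delta\le1/100$, we have $u=\Omega(\sqrt{\log(1/\delta)})$. Taking the larger of this bound and that of Theorem 5.1 gives the lower bound. The condition on $\delta$ also gives $w^2=O(\log(1/\delta))$, so Theorem 4.2(c) and $C(K)\le T$ give the upper bound.

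(b) Apply Theorem 5.2 with $\epsilon=1/\log K$ and $q=K^{-\beta+o(1)}$. Then $u^2=(2\beta+o(1))\log K$, which gives the lower bound.

For SMVP with $\delta=K^{-\beta}$, Theorem 4.2(a) gives $\mathbb E\,R^+(K)\le\widetilde O(\sqrt K)+5\delta T\le K^{1-\beta+o(1)}$. Moreover, $\psi(T)=(\beta+o(1))\log K$, so $w^2=(2\beta+o(1))\log K$. Theorem 4.2(c) finishes the proof. ∎

### A.5 Proof of Theorem 6.1

Let $p(\pi)$ be the probability that $\pi$ plays some triple outside $\mathcal B^*$.

**Lemma A.6.** *For each $K$, outside an event of probability at most $2\delta$, the event $\mathcal E_1$ implies $\sum_{k\le K}p(\pi^k)=\widetilde O(1+\min\{K,\mathcal I\})$.*

*Proof.* Call episode $k\le K$ *regular* if all noise sums observed before it satisfy the inequalities in $\mathcal E_1$. This event lies in $\mathcal F_{k-1}$. As in Lemma A.1, a regular episode belongs to the first run and has $\mathcal B^*\subseteq\mathcal B^k$.

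Fix $k_0\ge0$. For $x\notin\mathcal B^*$, let $\mu(x)$ be the expected number, given $\mathcal F_{k_0}$, of regular episodes $k>k_0$ that play $x$ while $x\in\mathcal B^k$. With $\alpha=8\psi(T)+2$, we prove by backward induction on the step that
$$\mu(x)\le\alpha\kappa(x)-1 .$$

Suppose $\phi(x)\in\mathcal U$. At the start of each counted episode, the label is unflagged. As in the proof of Theorem 4.2(b), it has then been played at most $8\psi(T)\kappa(x)$ times. So $\mu(x)\le8\psi(T)\kappa(x)+1\le\alpha\kappa(x)-1$, using $\kappa(x)\ge1$.

Otherwise, let $s'$ attain the minimum that defines $\kappa(x)$. Each counted play of $x$ reaches $s'$ with probability $P_x(s')$. Then either an allowed action is played at $s'$, or $x$ is deleted. The latter happens at most once. By the induction hypothesis and $A\ge2$,
$$P_x(s')\mu(x)\le1+\sum_{a'}\mu(h+1,s',a')\le\alpha\sum_{a'}\kappa(h+1,s',a')-1 .$$
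Dividing by $P_x(s')\le1$ completes the induction.

Let $K_{\rm out}$ count the regular episodes that leave $\mathcal B^*$. In such an episode, the first triple outside $\mathcal B^*$ is played at a state that a feasible policy can reach. That state has a safe action, hence an allowed one, so the triple lies in $\mathcal B^k$. Thus, after any episode, the conditional expectation of the remaining count is at most $\alpha\mathcal I$.

Put $t=\lfloor e\alpha\mathcal I\rfloor+1$. Markov's inequality at the stopping times when the count reaches $0,t,2t,\dots$ gives $\Pr(K_{\rm out}\ge jt)\le e^{-j}$. So $K_{\rm out}\le t\lceil\log(1/\delta)\rceil$ with probability at least $1-\delta$.

By Lemma B.3, with probability at least $1-\delta$, the sum of $p(\pi^k)$ over regular episodes is at most $2K_{\rm out}+2\log(1/\delta)$. This sum is also at most $K$. On $\mathcal E_1$ all episodes are regular. ∎

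**Lemma A.7.** *Let $\sigma$ be the first step at which $\pi$ leaves $\mathcal B^*$, or $H+1$ if it never does. Then*
$$\mathrm{Var}^\pi\le\mathrm{Var}^*+H^2p(\pi),\tag{8}$$
$$\mathrm{Var}^\pi\le3\,\mathbb E_\pi\sum_{h<\sigma}\mathbb V_{x_h}(\bar V^*_{h+1})+6H\big(V_1^*(s_1)-V_1^\pi(s_1)\big)_++9H^2p(\pi).\tag{9}$$

*Proof.* Let $G$ be the return of $\pi$. Obtain $\pi'$ from $\pi$ by replacing each action outside $\mathcal B^*$ by a safe action, wherever one exists. Then $\pi'\in\Pi$, and the two trajectories can be coupled to agree unless $\sigma\le H$. Hence
$$\mathrm{Var}^\pi\le\mathbb E\big(G-V_1^{\pi'}(s_1)\big)^2\le\mathrm{Var}^{\pi'}+H^2p(\pi),$$
which gives (8).

For (9), telescoping gives $G-V_1^*(s_1)=M-\Gamma+\rho$, where
$$M=\sum_{h<\sigma}\big(\bar V^*_{h+1}(y_h)-P_{x_h}\bar V^*_{h+1}\big),\qquad\Gamma=\sum_{h<\sigma}\big(V_h^*(s_h)-P_{x_h}\bar V^*_{h+1}\big),$$
and $\rho=\sum_{h\ge\sigma}r_h-V^*_\sigma(s_\sigma)$. The stopped martingale $M$ has mean zero, and $\mathbb EM^2$ is the expected sum in (9). Also $|\rho|\le H\mathbf 1\{\sigma\le H\}$.

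The terms of $\Gamma$ are nonnegative. Given the trajectory up to $s_t$, on the event $t<\sigma$, the terms from step $t$ onward have expected sum at most $V_t^*(s_t)\le H$, again by telescoping. Expanding the square gives $\mathbb E\Gamma^2\le2H\,\mathbb E\Gamma$.

Taking expectations in the decomposition gives $\mathbb E\Gamma\le V_1^*(s_1)-V_1^\pi(s_1)+Hp(\pi)$. Now (9) follows from $\mathrm{Var}^\pi\le3\,\mathbb E(M^2+\Gamma^2+\rho^2)$. ∎

*Proof of Theorem 6.1.* Apply Lemma B.3 to the variables $\sum_{h<\sigma_k}\mathbb V_{x_h^k}(\bar V_{h+1}^*)\in[0,H^3]$, and combine it with Lemmas A.6 and A.7. With probability at least $1-8\delta$, Theorem 4.2(a) holds and
$$\sum_{k\le K}\mathrm{Var}^{\pi^k}=\widetilde O\Big(\min\{\mathbb V_\Sigma,K\mathrm{Var}^*\}+H^2\min\{K,\mathcal I\}+HR^+(K)+H^3\Big).$$
Substitute this into the first bound of Theorem 4.2(a). The term $\widetilde O(\sqrt{XHR^+(K)})$ is at most $R^+(K)/2+\widetilde O(XH)$. Also $\sqrt{XH^3}\le XH$, because $X\ge H$. Rearranging proves the theorem. ∎

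## B Technical Lemmas

**Lemma B.1.** *If $Z(n)$ is the sum of the first $n$ terms of a sequence of independent zero-mean 1-sub-Gaussian variables, then for all real $N\ge1$ and $t>0$,*
$$\Pr\Big(\max_{n\le N}Z(n)\ge t\Big)\le e^{-t^2/(2N)}.$$

*Proof.* Apply Ville's inequality to the supermartingale $e^{\theta Z(n)-n\theta^2/2}$ with $\theta=t/N$. ∎

**Lemma B.2** (Maurer and Pontil, 2009, Theorem 4, rescaled). *Let $f_1,\dots,f_n\in[0,H]$ be i.i.d. with $n\ge2$. Let $\hat f=\frac1n\sum_jf_j$ and $\hat{\mathbb V}=\frac1n\sum_j(f_j-\hat f)^2$. With probability at least $1-\delta'$,*
$$\mathbb Ef_1-\hat f\le\sqrt{\frac{2\hat{\mathbb V}\log(2/\delta')}{n-1}}+\frac{7H\log(2/\delta')}{3(n-1)} .$$

**Lemma B.3.** *Let $Y_k\in[0,B]$ be adapted to $(\mathcal F_k)$. With probability at least $1-\delta'$, for all $K$,*
$$\sum_{k\le K}\mathbb E[Y_k\mid\mathcal F_{k-1}]\le2\sum_{k\le K}Y_k+2B\log(1/\delta').$$

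*Proof.* Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\big(B^{-1}\sum_{k\le K}(\tfrac12\mathbb E[Y_k\mid\mathcal F_{k-1}]-Y_k)\big)$ is a supermartingale. Apply Ville's inequality. ∎
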